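# The Speed of Distributed Learning under Partial Excitation: Polylogarithmic in Fixed Dimension, Square-Root in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many communication rounds a network needs to learn a parameter in $\mathbb R^n$ when each node has identified only the component in its own persistently excited subspace. The projections onto these subspaces sum to at least $\mu I$, with $\mu$ known, and the graph is fixed, known and strongly connected. Among linear protocols in which each node designs its gains from its own subspace, Chebyshev acceleration reaches relative accuracy $\varepsilon$ in $O(\Lambda)$ rounds, where $\Lambda=\mu^{-1/2}\log(1/\varepsilon)$.

We show that this square-root law can be beaten in every fixed dimension. Over noiseless links, a locally designed linear protocol with scalar messages needs only $O(\log^5(1/\mu)\log(1/\varepsilon))$ rounds, with a constant that is quasi-polynomial in $n$. For $n=2$, at fixed accuracy and message length, the optimum is $\Theta(\log(1/\mu))$.

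In contrast, if $n\ge\Lambda^2$, the square-root law is optimal among all locally designed linear protocols whose message length is polynomial in $n$. It is also a lower bound for arbitrary nonlinear and randomized protocols that send at most a small multiple of $n^2/\Lambda^7$ bits per round. Neither lower bound uses a span assumption. An application to identification from sinusoidal inputs is given.

## I. Introduction

In networked identification, it is common that no single node has a regressor with persistent excitation (PE). Cao et al. [1] describe this situation by partial persistent excitation (PPE): each regressor excites a fixed subspace, and the subspaces complement one another. Each of their estimators identifies the parameter in its own subspace and obtains the rest by consensus. The protocol is linear, its gains are computed locally, and only estimates are exchanged.

In continuous time, the consensus stage of [1] can be made arbitrarily fast by raising its gains. Discrete-time versions are left there for future work. In discrete time a large gain cannot replace communication, which raises the question addressed here: *how fast can any locally designed protocol learn?*

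The difficulty is measured by a lower bound $\mu$ on the sum of the projections onto the PE subspaces. It is small when the subspaces nearly coincide, as happens when nodes are excited at nearby frequencies. Projection-consensus methods [2], [3] converge exponentially, but need order $1/\mu$ steps already for two lines in a plane. Repeating consensus steps between samples [4] moves this cost inside the sampling period. Acceleration [5], [6] reduces it to order $\mu^{-1/2}$.

Matching lower bounds are known in high dimension [6], [7]. They assume that the iterates stay in a span generated by gradients and certain related operations, so they do not cover gains that are arbitrary functions of the local subspace. The unrestricted bound in [7] concerns a single round. Bounds on total communication [10], [11] do not determine how the number of rounds depends on $\mu$. Methods that avoid the dependence on $\mu$ give up local design or linearity. They transmit information matrices [8], or compute coefficients from observed trajectories, as do conjugate gradients and the finite-time solver in [9].

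On a fixed, known, strongly connected graph, with $\mu$ known, the contributions are as follows.

1. In every fixed dimension, a locally designed linear protocol over noiseless links halves the error every $O(\log^5(1/\mu))$ rounds (Theorem 2). In the plane, $O(\log(1/\mu))$ rounds give any fixed accuracy, and this is optimal for bounded message length (Theorems 1 and 3).
2. If $n\ge\Lambda^2$, every locally designed linear protocol with messages of polynomial length needs $\Omega(\Lambda)$ rounds (Theorem 3). The gains may be discontinuous and time-varying, and memory and precision are unlimited.
3. The bound $\Omega(\Lambda)$ holds for every protocol, linear or not, that sends at most a small multiple of $n^2/\Lambda^7$ bits per round (Theorem 4).

Several tools are borrowed. The upper bounds use Viète's product, a doubling idea familiar from phase estimation [12], modular arithmetic as in [13], and the branching programs of Barrington [14] and Ben-Or and Cleve [15]. The high-dimensional examples are matrix versions of Nesterov's chain [17], split between two nodes as in [7]. The rank method comes from quantum communication complexity [18], where regression has also been studied [21]. The order in which information is revealed in the proof of Theorem 4 follows pointer chasing [19].

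Section II formulates the problem. Section III constructs the fast protocols, and Section IV gives the lower bounds. Section V treats an identification problem, and Section VI concludes. The theorems are proved in the Appendix.

### Notation

The symbol $\|\cdot\|$ denotes the Euclidean or induced norm, $\|\cdot\|_F$ the Frobenius norm, and $e_j$ the $j$th coordinate vector. We write $\iota=\sqrt{-1}$ and $u(\alpha)=\mathrm{col}(\cos\alpha,\sin\alpha)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. Preliminaries

### A. Problem Formulation

Node $i\in\{1,\dots,N\}$ measures $z_i(t)=\phi_i^\top(t)\theta$, where $\theta\in\mathbb R^n$ is unknown. Its regressor displays PPE in the sense of [1]: its Gramians over windows of some fixed length lie between two positive multiples of an orthogonal projection $\varPhi_i$.

The local algorithms of [1, Theorems 1 and 2] recover $\varPhi_i$ and
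$$y_i=\varPhi_i\theta$$
exponentially fast. To isolate the cost of cooperation, node $i$ is given $(\varPhi_i,y_i)$ at time zero. Since $z_i=\phi_i^\top y_i$, the raw measurements contain nothing more about $\theta$.

A tuple of orthogonal projections is *admissible* if it satisfies the quantitative complementary PPE condition
$$M:=\sum_{i=1}^N\varPhi_i\ \ge\ \mu I. \tag{1}$$
Throughout, $n,N\ge2$, $0<\mu\le1/8$, $0<\varepsilon\le1/4$, and
$$\Lambda=\mu^{-1/2}\log(1/\varepsilon).$$

### B. Communication Graph and Protocols

The directed graph $\mathcal G$ is fixed and strongly connected. Its diameter $D$ is the largest directed distance between two nodes. In each round, every node broadcasts one message, which its out-neighbors receive without error.

**Definition 1 (Local linear protocol).** In a local linear protocol of width $d$, the message $m_i(t)\in\mathbb R^d$ and the estimate of node $i$ in round $t$ are
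$$
\begin{aligned}
m_i(t)&=G_{i,t}(\varPhi_i)\,\mathrm{col}\big(y_i,\ \text{messages received before round }t\big),\\
\hat\theta_i(t)&=H_{i,t}(\varPhi_i)\,\mathrm{col}\big(y_i,\ \text{messages received through round }t\big).
\end{aligned}
$$
The gains $G_{i,t}$ and $H_{i,t}$ are arbitrary matrix-valued functions. They may depend on $\mathcal G,n,\mu,\varepsilon$, but not on $\varPhi_j$ for $j\ne i$.

**Problem 1.** Find the least round $t=T_d(n,\mu,\varepsilon)$ at which some local linear protocol of width $d$ guarantees
$$\|\hat\theta_i(t)-\theta\|\le\varepsilon\|\theta\|$$
for all nodes, all $\theta$, and all admissible tuples.

**Remark 1.** With zero initial conditions, Definition 1 covers sampled versions of the consensus update in [1], the methods of [2] and [5], and gradient or ADMM iterations with preset parameters. Gains computed from the local regressor history are covered by taking $\phi_i(t)=\varPhi_i\psi(t)$ for a fixed PE signal $\psi$. Schemes that transmit the matrices $\varPhi_i$ are excluded. Such a scheme solves the problem in $O(nD)$ rounds of width $n$.

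### C. Supporting Lemmas

The first lemma is the standard accelerated bound; compare [6].

**Lemma 1.** $T_n(n,\mu,\varepsilon)\le CD\sqrt N\,\Lambda$.

*Proof.* Using shortest-path trees into and out of node 1, that node can form $\sum_iy_i$, or multiply a vector by $M$, in $2D$ rounds. Chebyshev polynomials give a polynomial $p$ of degree at most $C\sqrt N\Lambda$ with $|1-xp(x)|\le\varepsilon$ on $[\mu,N]$. Node 1 computes and distributes $p(M)\sum_iy_i$. ∎

Call a matrix *local* if it is a function of a single $\varPhi_i$. An *expression* is built from constant and local matrices, real or complex, by sums and products. Its *length* is the total number of rows and columns of its local matrices, counted with multiplicity.

**Lemma 2.** If $F$ has an expression of length $\ell$, then a node holding a vector $s$ can obtain $Fs$ in $2D\ell$ rounds of a local linear protocol of width one.

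*Proof.* To apply a local matrix, route the vector to its owner and route the result back. Each complex coordinate takes at most $2D$ rounds. Constant matrices need no communication. For a product, apply the factors in succession. For a sum, apply both terms to a stored copy of the input and add the results. ∎

**Lemma 3 (Angle doubling).** For real $\delta$ and an integer $K\ge1$, let
$$F_j(\delta)=\prod_{l=0}^{j-1}\cos^2(2^l\delta),\qquad S_K(\delta)=\sum_{j=0}^{K-1}4^jF_j(\delta)^2,$$
with $F_0=1$. Then
$$\sin^2\!\delta\;S_K(\delta)=1-F_K(\delta),\qquad \sin^2\!\delta\;F_K(\delta)\le4^{-K}. \tag{2}$$

*Proof.* The double-angle formula gives $\sin^2(2^j\delta)=4^j\sin^2\!\delta\,F_j$, which proves the inequality. It also gives
$$F_j-F_{j+1}=F_j\sin^2(2^j\delta)=4^j\sin^2\!\delta\,F_j^2.$$
Summing over $j<K$ proves the identity. ∎

In the nested form
$$S_K=1+4\cos^4\delta\,\Big(1+4\cos^4(2\delta)\,\big(1+\cdots\big)\Big), \tag{3}$$
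fewer than $4K$ cosine factors occur.

## III. Fast Learning in Fixed Dimension

### A. Angle Doubling in the Plane

Suppose two neighboring nodes excite the lines spanned by $u(\alpha_1)$ and $u(\alpha_2)$, and put $\delta=\alpha_1-\alpha_2$. The Cayley–Hamilton theorem gives
$$(2I-\varPhi_1-\varPhi_2)(\varPhi_1+\varPhi_2)=\sin^2\!\delta\;I. \tag{4}$$
Learning therefore reduces to dividing a signal by $\sin^2\delta$, a number that neither node knows.

Each node can, however, multiply its own angle by $2^l$. If node 1 sends $s\,u(2^l\alpha_1)$ and node 2 takes the inner product with $u(2^l\alpha_2)$, the result is $s\cos(2^l\delta)$. By (3), $O(K)$ such exchanges multiply a signal by $S_K(\delta)$. By (2), this performs the division with relative error at most $4^{-K}/\sin^2\delta$. The angle affects only the prefactor, and the exponential rate does not depend on it.

**Theorem 1.** On every strongly connected graph,
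$$T_1(2,\mu,\varepsilon)\le CDN^2\log\frac{N}{\mu\varepsilon}.$$

The proof is in Section VII-A.

**Remark 2.** Coordinate-free gains cannot achieve this. Take $n=N=2$, and suppose every $2\times2$ block of every gain is a fixed combination of $I$ and $\varPhi_i$. Let $\alpha_1=0$, $\alpha_2=\delta$ and $\theta=e_2$. The second coordinate of $\theta-\hat\theta_1(t)$ is then a polynomial of degree at most $t+2$ in $\sin^2\delta$. It equals $1$ at zero and must have modulus at most $\varepsilon$ on $[2\mu,1]$. The extremal property of Chebyshev polynomials forces $t+2\ge c\Lambda$.

### B. Arbitrary Subspaces in Any Dimension

For general subspaces, $\det M$ is no longer a function of a difference of local angles. The following construction rounds the local matrices and turns the determinant itself into an angle. The cosines of its multiples are then assembled from residues modulo small primes.

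**Theorem 2.** For every $n$, $\mu$ and strongly connected graph, there is a local linear protocol of width one that repeats a cycle of
$$\tau\le n^{C\log n}\,ND\,\log^5(N/\mu)$$
rounds and has the following property. For all symmetric matrices $0\le\varPhi_i\le I$ satisfying (1), all vectors $y_i$, and all integers $r\ge1$,
$$\|\hat\theta_i(r\tau)-\theta^*\|\le2^{-r}\|\theta^*\|,\qquad\text{where }\ \theta^*=M^{-1}\sum_jy_j.$$
In particular, $T_1(n,\mu,\varepsilon)\le\tau\lceil\log_2(1/\varepsilon)\rceil$.

The proof is in Section VII-B.

**Remark 3.** Theorem 2 does not require consistent data. If $\varPhi_i$ and $y_i$ are the information matrix and vector of a noisy local record, scaled by a common constant, then $\theta^*$ is the centralized least squares estimate. Also, running $\tau$ copies of the cycle, started one round apart, gives a time-invariant protocol of width $\tau$.

## IV. Limits on the Speed of Learning

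### A. Local Linear Protocols

**Theorem 3.** On every strongly connected graph and for every $d\ge n$,
$$T_d(n,\mu,\varepsilon)\ \ge\ \frac{cD}{\log(2dD)}\,\max\Big\{\log\frac1\mu,\ \ \min\{\Lambda,\sqrt n\}\,\log n\Big\}.$$

The proof is in Section VII-C. Narrower protocols are covered by taking $d=n$, since $T_d$ is nonincreasing in $d$. Combining Theorem 3 with Lemma 1 and Theorems 1 and 2 gives the following.

**Corollary 1.** Fix the graph.

1. $T_2(2,\mu,1/4)=\Theta(\log(1/\mu))$.
2. For fixed $n$, $T_n(n,\mu,1/4)$ is both $\Omega(\log(1/\mu))$ and $O(\log^5(1/\mu))$.
3. For fixed $p\ge1$, if $n\ge\Lambda^2$ and $n\le d\le n^p$, then $T_d(n,\mu,\varepsilon)=\Theta(\Lambda)$.

### B. Nonlinear Protocols

A nonlinear protocol can encode a matrix in one real number, so its messages must be measured in bits.

**Definition 2 ($B$-bit protocol).** In each round, node $i$ broadcasts $B$ bits. These bits and its estimate are arbitrary measurable functions of $(\varPhi_i,y_i)$, the bits received so far, and a shared random seed. The protocol has accuracy $\varepsilon$ at round $t$ if $\mathbb E\|\hat\theta_i(t)-\theta\|^2\le\varepsilon^2$ for all nodes, all unit vectors $\theta$, and all admissible tuples.

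**Theorem 4.** There is an absolute constant $c>0$ such that the following holds on every strongly connected graph. If
$$1\le B\le\frac{c\,n^2}{D\Lambda^7},$$
then every $B$-bit protocol with accuracy $\varepsilon$ at round $t$ satisfies $t\ge cD\Lambda$.

The proof is in Section VII-D.

**Remark 4.** Fix $\mu$, $\varepsilon$ and the graph. For large $n$, Theorem 4 covers every protocol that sends $o(n^2)$ bits per round, including every protocol that exchanges a bounded number of finite-precision vectors. Thus, in high dimension, beating the square-root law requires messages whose size grows like that of the information matrices.

## V. Application in System Identification

The factor $n^{C\log n}$ can be removed for sinusoidal experiments like those in [1, Application 2], when the model has a finite impulse response. Let $n=2N$, and suppose node $i$ measures
$$z_i(t)=\sum_{k=0}^{n-1}\theta_k\cos\big(\omega_i(t-k)\big),\qquad0<\omega_i<\pi.$$
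Its PE subspace is spanned by the real and imaginary parts of $(e^{\iota k\omega_i})_{k=0}^{n-1}$. This subspace determines $\omega_i$, which is known only to node $i$. List the points $e^{\pm\iota\omega_i}$ as $\zeta_r=e^{\iota\psi_r}$, $r=1,\dots,n$.

**Proposition 1.** Suppose $|\zeta_r-\zeta_s|\ge\sigma$ for all $r\ne s$, with $\sigma>0$ known. Then a local linear protocol of width one reaches relative accuracy $\varepsilon$ at all nodes within
$$CDn^2\big(n\log(4/\sigma)+\log(1/\varepsilon)\big)$$
rounds.

*Proof.* Let $g(\zeta)=\sum_k\theta_k\zeta^k$. The owner of $\zeta_r$ obtains $g(\zeta_r)$ linearly from its $y_i$ and sends it to node 1. With $\delta_{rs}=(\psi_r-\psi_s)/2$, Lagrange interpolation reads
$$g(\zeta)=\sum_rg(\zeta_r)\prod_{s\ne r}\frac{(\zeta-\zeta_s)(\bar\zeta_r-\bar\zeta_s)}{4\sin^2\delta_{rs}}.$$
Replace each $1/\sin^2\delta_{rs}$ by $S_K(\delta_{rs})$. As an operation on coefficient vectors, each of the $n(n-1)$ factors then has length $O(n+K)$.

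Each term of the sum has coefficient norm at most $\sqrt n\,(2/\sigma)^{n-1}\|\theta\|$. By (2), its relative error is at most $n4^{-K}(2/\sigma)^2$. The total error is therefore at most $n^{5/2}(2/\sigma)^{n+1}4^{-K}\|\theta\|$. Choose the least $K$ that makes this at most $\varepsilon\|\theta\|$, apply Lemma 2, and distribute the real part of the result. ∎

**Remark 5.** Suppose all $\omega_i\le\pi/3$. The coefficient vector of $(1-\zeta)^{n-1}$ has $\|\theta\|^2\ge4^{n-1}/n$, while $|g(\zeta_r)|\le1$ for all $r$. The Gram matrix of the two vectors $(e^{\pm\iota k\omega_i})_k$ is at least $(\sigma^2/4)I$, so $\|\varPhi_i\theta\|^2\le8/\sigma^2$. Hence
$$\lambda_{\min}(M)\le16n^2\sigma^{-2}4^{-n}.$$
For $\sigma=n^{-2}$, the accelerated bound of Lemma 1 is exponential in $n$, whereas Proposition 1 gives $O(Dn^3\log n)$ rounds at fixed accuracy.

## VI. Conclusion

On a fixed known graph, the cost of weakly complementary excitation depends on the parameter dimension. In fixed dimension, locally designed linear protocols can reduce it to a polylogarithm of $1/\mu$. In high dimension, Chebyshev acceleration cannot be improved in order, under the message constraints of Corollary 1 and Theorem 4.

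Three questions remain open. For fixed $n\ge3$, the optimal power of $\log(1/\mu)$ is only shown to lie between one and five. The factor $n^{C\log n}$ makes the general construction impractical, and it is not known whether a polynomial suffices. Finally, the fast protocols use knowledge of the graph and exact transmissions. Unknown graphs and noisy links are not treated.

## VII. Appendix

### A. Proof of Theorem 1

If $\varPhi_i$ has rank one, node $i$ sets $\chi_i=1$ and chooses $\alpha_i$ with $\varPhi_i=u(\alpha_i)u(\alpha_i)^\top$. Otherwise it sets $\chi_i=\alpha_i=0$. Let
$$K=\Big\lceil\log_2\frac N{\mu\varepsilon}\Big\rceil,\qquad\delta_{ij}=\alpha_i-\alpha_j,\qquad M_{ij}=\varPhi_i+\varPhi_j.$$

Node 1 collects all $y_i$ and starts from $x=0$. For each pair $i<j$ it performs
$$x\leftarrow x+\chi_i\chi_jS_K(\delta_{ij})(2I-M_{ij})(y_i+y_j-M_{ij}x).$$
For each $i$ it then performs $x\leftarrow x+\det(\varPhi_i)(y_i-x)$. Finally it distributes $x$.

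Since $\cos(2^l\delta_{ij})=u(2^l\alpha_i)^\top u(2^l\alpha_j)$, each pair update has length $O(K)$ by (3). Lemma 2 bounds the total time by $CDN^2K$.

If some $\varPhi_i=I$, the second sweep gives $x=\theta$. Otherwise that sweep changes nothing. By (2) and (4), a pair with $\chi_i\chi_j=1$ multiplies $x-\theta$ by the scalar $F_K(\delta_{ij})\in[0,1]$, and other pairs leave it unchanged. The Cauchy–Binet formula gives
$$\mu^2\le\det M=\sum_{i<j}\chi_i\chi_j\sin^2\delta_{ij}.$$
Hence some active pair has $\sin^2\delta_{ij}\ge\mu^2/N^2$. For this pair, $F_K(\delta_{ij})\le4^{-K}N^2/\mu^2\le\varepsilon$. ∎

### B. Proof of Theorem 2

Two classical results are used.

- By Berkowitz [16], determinants of order at most $n$ are computed by circuits of depth $H=O(\log^2n)$, with integer constants and two-input gates $+,-,\times$.
- By Chebyshev's estimates, the logarithm of the product of the primes up to $x\ge2$ lies between $cx$ and $Cx$.

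**Step 1: Round the local matrices.** Let $q=\lceil8nN/\mu\rceil$. Node $i$ rounds the entries of $q\varPhi_i$ to nearest integers, obtaining a symmetric matrix $A_i$. The sum $A=\sum_iA_i$ satisfies
$$\|A/q-M\|\le\frac{nN}{2q}\le\frac\mu{16}.$$
Therefore $A/q\ge(15\mu/16)I$ and
$$\|qA^{-1}M-I\|\le1/15. \tag{5}$$
The determinant $\Delta=\det A$ is an integer in $[1,(2qN)^n]$.

**Step 2: Turn the determinant into an angle.** Put $k=n\log(2qN)$. Let $P$ be the shortest product of the first primes with $P\ge8\pi(2qN)^n$. Its prime factors are $O(k)$, and $\log P=O(k)$. Define
$$\delta=2\pi\Delta/P\in[2\pi/P,\ 1/4],\qquad K=\lceil\log_2P\rceil.$$
Then $\sin\delta\ge4/P$, so $F_K(\delta)\le1/16$ by (2). Since $1\le\delta^2/\sin^2\delta\le1.03$, the number $\gamma=\delta^2S_K(\delta)$ lies in $[15/16,\,1.03]$. Set
$$R=q\,(2\pi/P)^2\,S_K(\delta)\,\Delta\,\mathrm{adj}(A)=\gamma\,qA^{-1}.$$
By (5),
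$$\|I-RM\|\le|1-\gamma|+\gamma/15<1/2. \tag{6}$$
It remains to find a short expression for $R$.

**Step 3: Express any function of $\Delta$ modulo a prime.** We use the construction of [15]. For distinct $a,b\in\{1,2,3\}$, let $E_{ab}(f)=I_3+fe_ae_b^\top$. If $r$ is the third index, then
$$E_{ab}(f+g)=E_{ab}(f)E_{ab}(g),\qquad E_{ab}(-f)=E_{ab}(f)^{-1},$$
$$E_{ab}(fg)=E_{ar}(f)E_{rb}(g)E_{ar}(-f)E_{rb}(-g).$$
By induction on depth, $E_{13}(\Delta)$ is a product of at most $4^H$ matrices $E_{ab}(\pm f)$, where $f$ is an integer constant or an entry of $A$. Every entry of $A$ is a sum of $N$ local integers. Thus $E_{13}(\Delta)$ is a product of $s\le N4^H$ integer matrices of determinant one, each local or constant.

Modulo a prime $p$, each factor permutes $\mathbb F_p^3$. Let $\varPi_1,\dots,\varPi_s$ be the corresponding permutation matrices of order $p^3$. They are again local or constant. Their product sends the basis vector indexed by $(0,0,1)$ to the one indexed by $(\Delta\bmod p,0,1)$. Consequently, for any function $w:\mathbb F_p\to\mathbb C$,
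$$w(\Delta\bmod p)=\mathbf w^\top\varPi_1\cdots\varPi_s\,e_{(0,0,1)},$$
where $\mathbf w$ is the constant vector whose entry at $(x_1,x_2,x_3)$ is $w(x_1)$. This expression has length at most $2p^3N4^H$.

**Step 4: Express $R$.** The integers $P/p$, for primes $p\mid P$, have greatest common divisor one. Hence $1/P=\sum_{p\mid P}b_p/p$ for some integers $b_p$, and
$$e^{\pm\iota2^l\delta}=\prod_{p\mid P}\exp\big(\pm2\pi\iota\,2^lb_p\Delta/p\big).$$
Each factor depends only on $\Delta\bmod p$. By Step 3, $\cos(2^l\delta)$ has an expression of length $O(k^4N4^H)$. By (3), $S_K(\delta)$ has one of length $O(k^5N4^H)$.

Unfolding the determinant circuits gives expressions of length $O(N2^H)$ for $\Delta$ and for each entry of $\mathrm{adj}(A)$. Applying the scalar factors coordinate by coordinate, we obtain an expression for $R$ of length
$$O(n^2k^5N4^H)\le n^{C\log n}N\log^5(N/\mu).$$

**Step 5: Complete the proof.** Node 1 starts from $x=0$. In each cycle it collects $\sum_iy_i$, performs
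$$x\leftarrow x+R\Big(\sum_iy_i-Mx\Big),$$
and distributes $x$. The matrix $M$ has an expression of length $2nN$, so Lemma 2 gives the stated cycle length. Each cycle multiplies $x-\theta^*$ by $I-RM$, and (6) finishes the proof. ∎

### C. Proof of Theorem 3

Choose nodes $a$ and $b$ such that the distance from $a$ to $b$ is $D$. Set $\varPhi_i=0$ at every other node. Suppose a protocol of width $d$ has accuracy $\varepsilon$ at round $t$.

Taking $\varPhi_a=I$ and $\varPhi_b=0$ shows that
$$t\ge D, \tag{7}$$
since the estimate at $b$ cannot depend on $\theta$ earlier. If an example below uses fewer than $n$ coordinates, the remaining ones are included in the PE subspace of $a$, and $\theta$ vanishes on them.

**Step 1: Bound the rank of the output.** Let $\varPhi_a$ and $\varPhi_b$ range independently over finite families. Suppose $y_b=0$ and $y_a$ depends only on $\varPhi_a$. View each coordinate of $\hat\theta_a(t)$ as a matrix, with rows indexed by the first family and columns by the second. We claim that its rank is at most
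$$\mathcal R=(2dD)^{2t/D}. \tag{8}$$

Regard all nodes other than $b$ as one linear system. This shows that the broadcasts and estimates of $a$ are affine functions of the earlier broadcasts of $b$, with coefficients depending only on $\varPhi_a$. Similarly, the broadcast of $b$ in round $s$ is a linear function of the broadcasts of $a$ through round $s-D$, with coefficients depending only on $\varPhi_b$.

Substitute these relations repeatedly. An output coordinate becomes a sum over chains of broadcast coordinates, sent alternately by $a$ and $b$ in rounds $s_1<\dots<s_{2r}\le t$. The empty chain is included. Each chain contributes a function of $\varPhi_a$ times a function of $\varPhi_b$, which has rank at most one. Since $s_{2j}\ge s_{2j-1}+D$, we have $r\le t/D$. The number of chains is therefore at most
$$\sum_{j\le2t/D}\binom tjd^j\le(dD)^{2t/D}(1+1/D)^t\le\mathcal R.$$

**Step 2: Prove the logarithmic bound.** Let $Q=\lfloor(2\mu)^{-1/2}\rfloor$. For $0\le j,l<Q$, let $a$ and $b$ excite the lines in a plane with angles
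$$\alpha_j=\pi j/Q,\qquad\beta_l=\pi(l+\tfrac12)/Q.$$
Every pair is admissible, because $1-\cos(\pi/(2Q))\ge1/(2Q^2)\ge\mu$. Define
$$X_{jl}=\frac1{\sin(\alpha_j-\beta_l)},\qquad\theta=X_{jl}\,u(\beta_l+\pi/2).$$
Then $y_a=u(\alpha_j)$ and $y_b=0$. By Step 1, the matrix $\hat X_{jl}=u(\beta_l+\pi/2)^\top\hat\theta_a(t)$ has rank at most $2\mathcal R$. Accuracy gives $|\hat X_{jl}-X_{jl}|\le\varepsilon|X_{jl}|$ for all $j,l$.

Summing a geometric series yields
$$\iota X_{jl}=\sum_{r=0}^{Q-1}e^{\iota(2r+1)\alpha_j}\,e^{-\iota(2r+1)\beta_l}.$$
Thus $X/Q$ is a product of unitary matrices, and all $Q$ singular values of $X$ are equal. By the Eckart–Young theorem,
$$1-2\mathcal R/Q\le\|\hat X-X\|_F^2/\|X\|_F^2\le\varepsilon^2.$$
Hence $\mathcal R\ge Q/3$. For $\mu$ below an absolute constant, (8) now gives $t\ge cD\log(1/\mu)/\log(2dD)$. For the remaining $\mu$, this follows from (7).

**Step 3: Construct a chain of subspaces.** Let $L$ be an integer with $1\le L\le\min\{\Lambda/8,\,n/2\}$. Put
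$$h=\lfloor n/(2L)\rfloor,\qquad\rho=1-\sqrt{2\mu},$$
and let $W_1,\dots,W_{2L-1}$ be orthogonal matrices of order $h$. For a vector $\vartheta$ with blocks $\vartheta_0,\dots,\vartheta_{2L-1}\in\mathbb R^h$, define
$$r_0(\vartheta)=\vartheta_0,\qquad r_l(\vartheta)=\vartheta_l-\rho W_l\vartheta_{l-1}\quad(l\ge1).$$
Let $\varPhi_a$ and $\varPhi_b$ project onto the row spaces of the maps $r_l$ with even and odd $l$, respectively.

At each node these rows are mutually orthogonal and have squared norm at most two. Therefore
$$\vartheta^\top(\varPhi_a+\varPhi_b)\vartheta\ge\tfrac12\sum_l\|r_l(\vartheta)\|^2\ge\tfrac12(1-\rho)^2\|\vartheta\|^2=\mu\|\vartheta\|^2,$$
so the tuple is admissible. Choose the parameter with blocks
$$\theta_l=\rho^lv_l,\qquad v_0=e_1,\qquad v_l=W_lv_{l-1}. \tag{9}$$
Then $y_a=\mathrm{col}(e_1,0,\dots,0)$ and $y_b=0$, and $\|\theta\|$ does not depend on the matrices $W_l$.

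Since $\mu\le1/8$, we have $\rho\ge e^{-2\sqrt\mu}$, and hence $\rho^{2L}\ge\sqrt\varepsilon$. The energy in the last $L$ blocks thus satisfies
$$\mathcal E:=\sum_{l=L}^{2L-1}\rho^{2l}=\frac{\rho^{2L}}{1+\rho^{2L}}\|\theta\|^2\ge\frac{\sqrt\varepsilon}2\|\theta\|^2\ge4\varepsilon^2\|\theta\|^2. \tag{10}$$
An accurate protocol must therefore have squared error at most $\mathcal E/4$.

**Step 4: Complete the proof.** Take $L=\lfloor\min\{\Lambda,\sqrt n\}/8\rfloor$. If $L<2$, the required bound follows from (7) and $d\ge n$. Otherwise $h\ge3\sqrt n$.

Let the $W_l$ be independent, uniformly distributed signed permutation matrices. The entries of each are orthogonal in $L^2$ and have mean square $1/h$. With $j_0=1$, coordinate $j_l$ of $v_l$ is
$$\sum_{j_1,\dots,j_{l-1}}\ \prod_{r=1}^l(W_r)_{j_rj_{r-1}}=\sum_{\mathbf j}f_{\mathbf j}\,g_{\mathbf j},$$
where $\mathbf j=(j_1,\dots,j_{l-1})$, and $f_{\mathbf j}$ and $g_{\mathbf j}$ collect the factors with even and odd $r$.

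Every index in $\mathbf j$ occurs in one even factor and one odd factor. The functions $f_{\mathbf j}$ are therefore orthogonal and have a common norm, and the same holds for the $g_{\mathbf j}$. Viewed as a matrix as in Step 1, this coordinate has exactly $h^{l-1}$ nonzero singular values, all equal.

Apply the Eckart–Young theorem to every coordinate of every block with $l\ge L$. The mean squared error at node $a$ is at least $(1-\mathcal R/h^{L-1})\mathcal E$. By (10),
$$\mathcal R\ge\tfrac34h^{L-1}\ge n^{L/4}.$$
Together with (8), this gives $t\ge DL\log n/(8\log(2dD))$. ∎

### D. Proof of Theorem 4

We use concentration of Haar measure [20, Theorem 5.17] in the following form. There is an absolute constant $c_0>0$ such that, for $h\ge3$ and every function $f$ on $SO(h)$ that is $\lambda$-Lipschitz in the Frobenius norm,
$$\mathbb E_{\rm Haar}\exp\big(c_0h(f-\bar f)^2/\lambda^2\big)\le2,$$
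where $\bar f$ is the Haar mean. The variational formula for relative entropy then gives, for every probability law $\nu$ on $SO(h)$,
$$\mathbb E_\nu(f-\bar f)^2\le\frac{\lambda^2\big(\mathrm{KL}(\nu\,\|\,\mathrm{Haar})+1\big)}{c_0h}. \tag{11}$$

**Step 1: Choose the example.** Bound (7) also holds for $B$-bit protocols, so we may assume $\Lambda\ge100$. Let $L$ be the largest odd integer not exceeding $\Lambda/8$. It suffices to rule out
$$t\le D(L-3)/2. \tag{12}$$

Use the nodes $a,b$ and the chain (9), with independent Haar matrices $W_l\in SO(h)$. Normalizing $\theta$ only rescales the example by a known constant. By averaging, fix the random seed so that the mean squared error at $a$, over the random example, is at most $\mathcal E/4$.

Under (12), nodes $a$ and $b$ together broadcast at most $J=BDL$ bits. Put $k=\lceil\sqrt J\,\rceil$. If the constant $c$ in the theorem is small, its hypothesis gives
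$$h\ge\max\{3,\,n/(4L)\},\qquad k/h\le8\sqrt c/L^2<1. \tag{13}$$

**Step 2: Reveal information in stages.** Divide the rounds into blocks of length $D$. All nodes other than $a$ and $b$ are now deterministic relays. The broadcasts of $b$ in one block are determined by its own matrices and the broadcasts of $a$ in earlier blocks.

Let $\xi_{2j}$ and $\xi_{2j+1}$ be the broadcasts of $b$ and $a$, respectively, in block $j$. Let $\xi_1$ be empty, and regard all broadcasts after round $t$ as empty. By (12), $\xi_l$ is empty for $l\ge L-1$.

Let $Z_l$ be the collection of matrices held by $a$ if $l$ is even, and by $b$ if $l$ is odd. Thus $W_l$ is part of $Z_l$. Define
$$\mathcal T_l=(\xi_1,\dots,\xi_l,\ v_0,\dots,v_{l-1}),$$
with $\mathcal T_0$ empty. Then $\mathcal T_{l+1}$ is a function of $(\mathcal T_l,Z_l)$.

Revealing a function of one node's matrices and of what is already revealed preserves conditional independence. By induction, $Z_l$ and $Z_{l+1}$ are independent given $\mathcal T_l$. Moreover, $W_{l+1}$ is independent of $v_0,\dots,v_{l-1}$, and the messages contain at most $J$ bits. Hence the mutual information satisfies
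$$I(W_{l+1};\mathcal T_l)\le J. \tag{14}$$

**Step 3: Show that the chain remains hard to predict.** Define
$$s_l=\sup_\varPi\big(\mathbb E\|\varPi v_l\|^2\big)^{1/2},$$
where $\varPi$ ranges over orthogonal projections of rank at most $k$ that are measurable functions of $(\mathcal T_{l-1},Z_{l-1})$. Since $v_1$ is uniform on the sphere and independent of $Z_0$, we have $s_1\le\sqrt{k/h}$. We claim that
$$s_{l+1}\le s_l+C\sqrt{k/h}. \tag{15}$$

Let $U$ project onto $k$ leading eigenvectors of $\mathbb E[v_lv_l^\top\mid\mathcal T_l]$, and put $w=(I-U)v_l$. The projection $U$ is a function of $\mathcal T_l$, so it is allowed in the definition of $s_l$. The conditional second moment has trace one. Consequently,
$$\mathbb E\|Uv_l\|^2\le s_l^2,\qquad\mathbb E[ww^\top\mid\mathcal T_l]\le I/k. \tag{16}$$

Let $\varPi$ be any projection allowed in the definition of $s_{l+1}$. For a fixed value of $\mathcal T_l$ and a deterministic matrix $W$, set
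$$f(W)=\big(\mathbb E[\,\|\varPi Ww\|^2\mid\mathcal T_l\,]\big)^{1/2}.$$
This is a seminorm in $W$, and (16) gives $f(W)\le\|W\|_F/\sqrt k$. Thus $f$ is $k^{-1/2}$-Lipschitz. Since $\|w\|\le1$ and $\varPi$ has rank at most $k$, its Haar mean is at most $\sqrt{k/h}$.

The pair $(\varPi,w)$ is a function of $(\mathcal T_l,Z_l)$, so it is independent of $W_{l+1}$ given $\mathcal T_l$. Therefore
$$\mathbb E\|\varPi W_{l+1}w\|^2=\mathbb E f(W_{l+1})^2.$$
Apply (11) to the conditional law of $W_{l+1}$, average over $\mathcal T_l$, and use (14). Since $J\le k^2$,
$$\big(\mathbb E\|\varPi W_{l+1}w\|^2\big)^{1/2}\le\sqrt{\frac kh}+\sqrt{\frac{J+1}{c_0hk}}\le C\sqrt{\frac kh}.$$
Finally,
$$\|\varPi v_{l+1}\|\le\|Uv_l\|+\|\varPi W_{l+1}w\|.$$
Minkowski's inequality and (16) prove (15).

**Step 4: Complete the proof.** By (13) and (15), a sufficiently small $c$ ensures that $s_l\le1/2$ for all $l<2L$.

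Let $l\ge L$ be odd. Then $Z_{l-1}$ consists of the matrices of node $a$, and $\mathcal T_{l-1}$ contains all messages. The projection onto the span of block $l$ of $\hat\theta_a(t)$ is therefore allowed in the definition of $s_l$. The mean squared error in that block is at least
$$\rho^{2l}(1-s_l^2)\ge\tfrac34\rho^{2l}.$$
Because $L$ is odd and $\rho<1$, the odd blocks carry at least half of $\mathcal E$. The total mean squared error is thus at least $3\mathcal E/8$, which contradicts Step 1. Hence (12) is false. ∎
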